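# The Limit Distribution of the Minimum $L_1$-norm Estimator and an Arcsine Law with Linear Weight

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compute the limit distribution of the minimum $L_1$-norm estimator of the drift parameter $\theta$ of the Ornstein-Uhlenbeck process at $\theta=0$. It is a variance mixture of normal distributions. We find the mixing law by solving the analogues of Lévy's uniform and arcsine laws for occupation times with a linear weight. We also obtain the tail behaviour of the limit distribution for every $\theta$ and deduce that it is never normal.

## 1 Introduction

We study the distribution of the random variable which arises as the small noise limit of the minimum $L_1$-norm estimator of a drift parameter. A general theory of minimum distance estimation is given in Millar (1984). For a Hilbert norm, the limit of the normalized error is a linear functional of the noise, but for the $L_1$-norm it is not. Kutoyants and Pilibossian (1994) showed that, for the Ornstein-Uhlenbeck process, the limit is a constant multiple of

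$$\zeta_\theta=\arg\min_{u\in R}\int_0^1\Big|\int_0^te^{\theta(t-s)}dW_s-ute^{\theta t}\Big|\,dt, \tag{1.1}$$

where $W$ is a Wiener process. Prakasa Rao (2005, 2025) obtained the corresponding limits for fractional Brownian motion and for Hermite processes, and the second paper points out that the distribution of the limit is unknown. Its behaviour as the observation period tends to infinity was studied by Kutoyants and Pilibossian (1994), Aubry (1999) and Diop and Yode (2010). For a finite period, we know of no case in which the distribution has been found, even for the Wiener process.

The variable $\zeta_\theta$ is a weighted median of a process. Unweighted quantiles of Brownian motion have explicit laws (Dassios (1995), Yor (1995)), which rest on the occupation time laws going back to Lévy (1939). Here we need the weighted occupation times

$$U=2\int_0^1t\,1\{b_t>0\}\,dt,\qquad A=2\int_0^1t\,1\{W_t>0\}\,dt, \tag{1.2}$$

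where $b$ is a standard Brownian bridge. Occupation times of $W$ with power weights were studied by Dhar and Majumdar (1999) and De Smedt, Godrèche and Luck (2001). These papers give recursions for the moments, an integral equation for the distribution and its behaviour at the end points. To our knowledge, an explicit solution was available only for the constant weight.

We find the laws of $U$ and $A$ explicitly (Theorem 4.3). We then prove that

$$\zeta_0\stackrel{d}{=}(1+|2U-1|)^{1/4}N,$$

where $N$ is standard normal and independent of $U$. This gives a formula for the distribution function of $\zeta_0$ (Theorem 5.1). For general $\theta$, we show that the tail of $\zeta_\theta$ takes three different forms according to the sign of $\theta$, none of which is a normal tail (Theorem 6.1).

We do not obtain a closed form when $\theta\ne0$, or for Hermite processes with $H>\frac12$. For the latter, the law found here is the limit as $H\downarrow\frac12$ and $\theta\to0$, whatever the order of the process.

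## 2 Preliminaries

We recall the classical facts which will be used. Throughout, $N$ denotes a standard normal variable independent of everything else.

**The last zero of the Wiener process:** Let $g$ be the last zero of $W$ before time 1. The process $\{g^{-1/2}W_{gt},0\le t\le1\}$ is a standard Brownian bridge independent of $(g,W_1)$. The pair $(g,W_1)$ has the density

$$\frac{|x|}{2\pi\sqrt{r(1-r)^3}}\exp\Big(-\frac{x^2}{2(1-r)}\Big),\qquad 0<r<1,\ x\in R \tag{2.1}$$

(cf. Revuz and Yor (1999), Chapter XII). It follows that $g$ has the arcsine law and is independent of the sign of $W_1$. It also follows that, given $W_1=x$, the variable $g$ is distributed as $N^2/(N^2+x^2)$.

**Hypergeometric functions:** For complex $\mu$ and $0<x<1$, define

$$F_\mu(x)={}_2F_1(\tfrac14,\tfrac34;1+\mu;x)=\sum_{k\ge0}\frac{(\frac14)_k(\frac34)_k}{(1+\mu)_k\,k!}x^k,\qquad K_\mu(x)=\Big(\frac{x}{1-x}\Big)^{\mu}F_\mu(x),$$

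and

$$R(\mu)=\frac{\Gamma(\mu+\frac14)\Gamma(\mu+\frac34)}{\Gamma(\mu)\Gamma(\mu+1)}.$$

Note that $|F_\mu(x)|\le F_{\operatorname{Re}\mu}(x)$ for $\operatorname{Re}\mu\ge0$. Formulas 15.1.20, 15.3.3, 15.3.6 and 15.1.9 in Abramowitz and Stegun (1964) give, respectively,

$$F_\mu(1)=1/R(\mu),\qquad \mu>0, \tag{2.2}$$

$$K_\mu(x)=x^\mu\,{}_2F_1(\mu+\tfrac14,\mu+\tfrac34;\mu+1;x), \tag{2.3}$$

$$R(\mu)K_\mu(x)=\sqrt2\,\sin(\pi\mu)\,[F_{-\mu}(x)-R(\mu)F_\mu(1-x)],\qquad\mu\text{ not an integer}, \tag{2.4}$$

$$y^{-1/2}(1-\sqrt y)^{-1/2}=\sqrt2\,(1-y)^{-1/2}F_{-1/2}(1-y). \tag{2.5}$$

The reflection formula and Stirling's formula give

$$R(\mu)R(-\mu)=1-\frac1{\cos2\pi\mu},\qquad R(\mu)=1-\frac3{16\mu}+O(|\mu|^{-2}), \tag{2.6}$$

the latter as $|\mu|\to\infty$ in any right half-plane. We also use the duplication formula for the gamma function and the identity $(2a)_{2k}=4^k(a)_k(a+\frac12)_k$. The beta function is denoted by $\mathrm B$.

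## 3 Minimum $L_1$-norm Estimation

Suppose that we observe the solution of

$$dX_t=\theta X_t\,dt+\varepsilon\,dW_t,\qquad X_0=x_0\ne0,\quad 0\le t\le1,$$

where $\theta$ is an interior point of the parameter interval. The minimum $L_1$-norm estimator $\hat\theta_\varepsilon$ minimizes $\int_0^1|X_t-x_0e^{\vartheta t}|dt$ over $\vartheta$. Kutoyants and Pilibossian (1994) proved that $\varepsilon^{-1}(\hat\theta_\varepsilon-\theta)\to\zeta_\theta/x_0$ in probability as $\varepsilon\to0$.

**Lemma 3.1:** Let $y,w\in C[0,1]$ with $w>0$, and let $m=\int_0^1tw(t)dt$. The function $u\mapsto\int_0^1|y_t-ut|w(t)dt$ has a unique minimizer $\Psi(y,w)$. It is continuous in $(y,w)$ for the uniform norm, and

$$\Psi(y,w)>u\iff\int_0^1tw(t)1\{y_t>ut\}\,dt>\frac m2. \tag{3.1}$$

**Proof:** The minimizers are the medians of the image of the measure $tw(t)dt$ under the map $t\mapsto y_t/t$. This map is continuous on $(0,1]$, so the support of the image is an interval. Hence the median is unique, and (3.1) follows. Continuity holds because minimizers of pointwise convergent convex functions converge when the limit has a unique minimizer. ∎

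In this notation, $\zeta_\theta=\Psi(y,w)$ with $y_t=\int_0^te^{-\theta s}dW_s$ and $w(t)=e^{\theta t}$.

**Theorem 3.2:** Suppose in addition that $t^2w(t)$ is strictly increasing. Define

$$\Lambda_\pm(r)=\int_0^rtw(t)1\{\pm b_{t/r}>0\}\,dt,\qquad G=\min\{r\in(0,1]:\max(\Lambda_+(r),\Lambda_-(r))\ge m/2\}.$$

Then $\Psi(W,w)\stackrel d=N/\sqrt G$.

**Proof:** We have $\Lambda_\pm(r)=\int_0^1r^2s\,w(rs)1\{\pm b_s>0\}ds$. Hence both functions are almost surely continuous and strictly increasing, and $\Lambda_+(1)+\Lambda_-(1)=m$. Thus $G$ is well defined. For $r<1$, the events $\{\Lambda_+(r)>m/2\}$ and $\{\Lambda_-(r)>m/2\}$ are disjoint and equally likely, and their union is $\{G<r\}$.

Write $W_t=tW_1+\tilde b_t$, where the bridge $\tilde b$ is independent of $W_1$. Then $\Psi(W,w)=W_1+\eta$, where $\eta=\Psi(\tilde b,w)$ is symmetric and independent of $W_1$.

Let $u>0$. The process $\tilde b_t-ut$ is a Wiener process conditioned to end at $-u$. It is negative after its last zero $g_u$. Given $g_u$, it is a Brownian bridge on $[0,g_u]$. Moreover $g_u\stackrel d=N^2/(N^2+u^2)$. Taking $g_u$ independent of $b$, we obtain from (3.1) that

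$$P(\eta>u)=P(\Lambda_+(g_u)>m/2)=\tfrac12P(G<g_u)=\tfrac12P\big(N^2(G^{-1}-1)>u^2\big).$$

Therefore $\eta\stackrel d=N\sqrt{G^{-1}-1}$. Adding the independent variable $W_1$ increases the conditional variance from $G^{-1}-1$ to $G^{-1}$. ∎

For $w=1$, we have $m=\frac12$, $\Lambda_+(r)=r^2U/2$ and $\Lambda_-(r)=r^2(1-U)/2$. Hence

$$G^{-1}=\sqrt{2\max(U,1-U)}=\sqrt{1+|2U-1|}. \tag{3.2}$$

It remains to find the law of $U$.

## 4 Occupation times with a linear weight

Observe that $U\stackrel d=1-U$. Define

$$M(\mu)=E[F_\mu(U)]=E[F_\mu(1-U)],\qquad\operatorname{Re}\mu>0.$$

By (2.2), this function is analytic, and it is bounded on $\operatorname{Re}\mu\ge\frac18$. To compute it, we start from the usual argument of Kac (1949) and the last zero decomposition. What is special to the linear weight is that the resulting equation can be solved by a Laplace transform, a Gaussian factor and a Mellin transform, applied in this order.

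**Theorem 4.1:** The function $M$ satisfies

$$M(\mu)+R(\mu+\tfrac12)M(\mu+\tfrac12)=2. \tag{4.1}$$

It extends to a meromorphic function with poles contained in $\{-\frac34,-\frac54,-\frac74,\dots\}$, which is bounded on $\operatorname{Re}\mu\ge-\frac58$. Outside this set of points,

$$M(\mu)=2\sum_{n=0}^\infty(-1)^n\prod_{j=1}^nR\Big(\mu+\frac j2\Big). \tag{4.2}$$

**Proof:** Let

$$a_t=\int_0^ts1\{W_s>0\}ds,\qquad v_\pm(t)=E[e^{-a_t};\pm W_t>0],\qquad\phi(r)=\frac{E[e^{-r^2U/2}]}{\sqrt{2\pi r}}.$$

Conditioning on the last zero before time $t$ gives

$$v_-(t)=\int_0^t\frac{\phi(r)\,dr}{\sqrt{2\pi(t-r)}},\qquad v_+(t)=\int_0^t\frac{\phi(r)e^{-(t^2-r^2)/2}\,dr}{\sqrt{2\pi(t-r)}}.$$

Let $V_\pm(p)$, $p>0$, be the Laplace transforms of $v_\pm$, and put

$$h(p)=e^{-p^2/2}\int_0^\infty e^{-pr}\phi(r)\,dr.$$

If $t=r+s$, then $\frac12p^2+pt+\frac12(t^2-r^2)=\frac12(p+s)^2+(p+s)r$. Hence

$$e^{-p^2/2}V_-(p)=\frac{h(p)}{\sqrt{2p}},\qquad e^{-p^2/2}V_+(p)=\int_0^\infty\frac{h(p+s)}{\sqrt{2\pi s}}\,ds.$$

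On the other hand, differentiating $e^{-a_t}$ shows that $v_+(t)+v_-(t)=1-\int_0^tsv_+(s)ds$. Taking Laplace transforms, we get $V_+'-pV_+=pV_--1$. Multiply this by $e^{-p^2/2}$ and integrate from $p$ to infinity. The result is

$$\int_0^\infty\frac{h(p+s)}{\sqrt{2\pi s}}\,ds+\int_p^\infty\sqrt{y/2}\;h(y)\,dy=\int_p^\infty e^{-y^2/2}dy. \tag{4.3}$$

For $\mu>0$, let

$$\hat h(\mu)=\int_0^\infty p^{2\mu-1/2}h(p)\,dp,\qquad c_\mu=\int_0^\infty p^{2\mu}e^{-p^2/2}dp=2^{\mu-1/2}\Gamma(\mu+\tfrac12).$$

Integrate (4.3) against $2\mu p^{2\mu-1}dp$. All the integrands are positive, and we obtain

$$\frac{\Gamma(2\mu+1)}{\Gamma(2\mu+\frac12)}\,\hat h(\mu)+\hat h(\mu+\tfrac12)=\sqrt2\,c_\mu. \tag{4.4}$$

We now express $\hat h$ in terms of $M$. Substitute $r=pv$ in the definition of $h$, integrate over $p$, and then put $z=v/(1+v)$. This gives

$$\begin{aligned}\hat h(\mu)&=\frac{c_\mu}{\sqrt{2\pi}}\,E\int_0^\infty v^{-1/2}(1+2v+Uv^2)^{-\mu-1/2}dv\\&=\frac{c_\mu}{\sqrt{2\pi}}\,E\int_0^1z^{-1/2}(1-z)^{2\mu-1/2}\big(1-(1-U)z^2\big)^{-\mu-1/2}dz.\end{aligned}$$

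Expand the last factor by the binomial series and use

$$\frac{(\mu+\frac12)_k\,(\frac12)_{2k}}{(2\mu+1)_{2k}}=\frac{(\frac14)_k(\frac34)_k}{(\mu+1)_k}.$$

The inner integral equals $\mathrm B(\frac12,2\mu+\frac12)F_\mu(1-U)$. Thus

$$\hat h(\mu)=\frac{c_\mu}{\sqrt2}\,\frac{\Gamma(2\mu+\frac12)}{\Gamma(2\mu+1)}\,M(\mu).$$

Insert this in (4.4). By the duplication formula,

$$\frac{c_{\mu+1/2}}{c_\mu}\,\frac{\Gamma(2\mu+\frac32)}{\Gamma(2\mu+2)}=R(\mu+\tfrac12),$$

and (4.1) follows for $\mu>0$. By analyticity it holds for $\operatorname{Re}\mu>0$.

Equation (4.1) continues $M$ to the left. The poles of $R$ are $-\frac14,-\frac34,-\frac54,\dots$, and $R$ is bounded on $\operatorname{Re}\mu\ge-\frac18$. This gives the assertions on the poles and the boundedness of $M$.

Finally, iterate (4.1) $n$ times. The remainder is $(-1)^nM(\mu+\frac n2)\prod_{j\le n}R(\mu+\frac j2)$, which is $O(n^{-3/8})$ by (2.6). This proves (4.2). ∎

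Define

$$D(\mu)=M(-\mu)+M(\mu-\tfrac12)-2=M(-\mu)-R(\mu)M(\mu). \tag{4.5}$$

The two expressions agree by (4.1). In order to invert the transform $M$, we need to know that the terms of $D$ cancel to exponential accuracy.

**Lemma 4.2:** There is a constant $C$ such that $|D(\mu)|\le Ce^{-3\pi|\operatorname{Im}\mu|/2}$ whenever $0\le\operatorname{Re}\mu\le1$ and $|\operatorname{Im}\mu|\ge1$.

**Proof:** The first expression in (4.5) shows that $D(\frac12-\mu)=D(\mu)$. It also shows that $D$ is analytic and bounded on the strip $\frac18\le\operatorname{Re}\mu\le\frac58$. Since $D(\mu+\frac12)=D(-\mu)$, the second expression and (2.6) give

$$D(\mu)+R(\mu)D(\mu+\tfrac12)=\frac{M(-\mu)}{\cos2\pi\mu}. \tag{4.6}$$

Put $z_\sigma=\frac18+i\sigma$ and $d(\sigma)=|D(z_\sigma)|$. Since $D(\bar\mu)=\overline{D(\mu)}$, we also have $d(\sigma)=|D(\frac38+i\sigma)|$. The function $R$ has no zero on the line $\operatorname{Re}\mu=\frac18$. Hence (4.6) and (2.6) imply that

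$$|D(z_\sigma)+D(z_\sigma+\tfrac12)|\le\frac{C\,d(\sigma)}{1+|\sigma|}+Ce^{-2\pi|\sigma|}. \tag{4.7}$$

For $\mu$ inside the strip, integrate $D(z)/\sin2\pi(z-\mu)$ around its boundary. The only pole is at $z=\mu$, and therefore

$$D(\mu)=\int_{-\infty}^\infty\frac{D(z_\sigma)+D(z_\sigma+\frac12)}{\sin2\pi(\mu-z_\sigma)}\,d\sigma. \tag{4.8}$$

When $\mu=\frac38+i\tau$, the denominator is $\cosh2\pi(\tau-\sigma)$.

Let $k=\int e^{3\pi|\sigma|/2}(\cosh2\pi\sigma)^{-1}d\sigma$. Since $d$ is bounded, the right side of (4.7) is at most $d(\sigma)/(2k)+C'e^{-2\pi|\sigma|}$ for some constant $C'$. Let

$$\omega_n(\tau)=\exp\big(\tfrac{3\pi}2\min(|\tau|,n)\big),\qquad d_n=\sup_\tau\omega_n(\tau)d(\tau)<\infty.$$

We have $\omega_n(\tau)\le e^{3\pi|\tau-\sigma|/2}\omega_n(\sigma)$. Hence (4.8) yields $d_n\le\frac12d_n+kC'$. Letting $n\to\infty$, we get $d(\tau)\le2kC'e^{-3\pi|\tau|/2}$.

Now (4.7) and (4.8) give the required bound for $\frac14\le\operatorname{Re}\mu\le\frac12$. The symmetry of $D$ extends it to $0\le\operatorname{Re}\mu\le\frac12$, and (4.6) extends it to $0\le\operatorname{Re}\mu\le1$. ∎

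**Theorem 4.3:** Let $M$ and $D$ be given by (4.2) and (4.5), and let $0<x<1$. The distribution function of $U$ is

$$L(x)=P(U\le x)=\frac1{\pi\sqrt2}\int_{-\infty}^\infty\frac{\sinh\pi\tau}{\tau}\,D(i\tau)\,K_{i\tau}(x)\,d\tau. \tag{4.9}$$

The density of $A$ is

$$f_A(x)=\frac1{\sqrt\pi\,[x(1-x)]^{5/4}}\int_0^\infty\frac{\operatorname{Re}M(-\frac14+i\tau)-1}{|\Gamma(\frac34+i\tau)|^2}\cos\Big(\tau\log\frac x{1-x}\Big)d\tau. \tag{4.10}$$

Both integrands decay exponentially. Furthermore, as $x\to0$,

$$L(x)=\kappa x^{3/4}+O(x),\qquad\kappa=\frac{\sqrt\pi\,M(-\frac14)}{3\,\Gamma(\frac34)^2}>0. \tag{4.11}$$

**Proof:** *Step 1: a Fourier transform.* By monotone convergence, $E[F_0(U)]=M(0)<\infty$. In particular $0<U<1$ almost surely. By dominated convergence, $E[F_\mu(U)]=M(\mu)$ on the imaginary axis as well. Let $\mu=i\tau\ne0$. Taking expectations in (2.4), we get

$$R(\mu)E[K_\mu(U)]=\sqrt2\,\sin(\pi\mu)D(\mu). \tag{4.12}$$

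Let $V=g^2U$, where $g$ has the arcsine law and is independent of $U$. The moments of $g$ are

$$E[g^{2\mu}]=\frac{\Gamma(2\mu+\frac12)}{\sqrt\pi\,\Gamma(2\mu+1)}=\frac{R(\mu)\Gamma(\mu)}{\sqrt{2\pi}\,\Gamma(\mu+\frac12)},\qquad\frac{E[g^{2\mu+2k}]}{E[g^{2\mu}]}=\frac{(\mu+\frac14)_k(\mu+\frac34)_k}{(\mu+\frac12)_k(\mu+1)_k}.$$

The binomial series and (2.3) therefore give

$$E[(xg^2)^\mu(1-xg^2)^{-\mu-1/2}]=E[g^{2\mu}]\,K_\mu(x).$$

The case $\mu=0$ of this identity shows that $E[(1-V)^{-1/2}]=M(0)<\infty$. We may thus put $x=U$ and use (4.12) to obtain

$$E\Big[\Big(\frac V{1-V}\Big)^{\mu}(1-V)^{-1/2}\Big]=\Xi(\mu),\qquad\Xi(\mu)=\frac{\sqrt\pi\,D(\mu)}{\Gamma(1-\mu)\Gamma(\frac12+\mu)}.$$

The left side is the Fourier transform of a finite measure in the variable $\log(V/(1-V))$. By Lemma 4.2 and Stirling's formula, $\Xi(\mu)=O(e^{-\pi|\operatorname{Im}\mu|/2})$ for $0\le\operatorname{Re}\mu\le\frac12$. By Fourier inversion, $V$ has the density

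$$f_V(v)=\frac1{2\pi}\int_{-\infty}^\infty v^{-1-i\tau}(1-v)^{-1/2+i\tau}\,\Xi(i\tau)\,d\tau. \tag{4.13}$$

*Step 2: the law of $A$.* Move the line of integration in (4.13) to $\operatorname{Re}\mu=\frac14$. On that line, $D(\frac14+i\tau)=2[\operatorname{Re}M(-\frac14+i\tau)-1]$, which is even in $\tau$. We obtain

$$f_V(v)=2(1-v)f(v), \tag{4.14}$$

where $f$ denotes the right side of (4.10). Note that $f(v)=f(1-v)$.

By the last zero decomposition, $A$ is distributed as $V$ given $W_1<0$, and as $1-V$ given $W_1>0$. Hence $f_A(x)=\frac12[f_V(x)+f_V(1-x)]=f(x)$.

*Step 3: the law of $U$.* For $0<c<1$,

$$E[(1-c/g)^{-1/2};g>c]=\frac1\pi\int_c^1\frac{dr}{\sqrt{(r-c)(1-r)}}=1.$$

Applying this with $c=\sqrt{x/U}$ gives

$$P(U>x)=\int_x^1(1-\sqrt{x/v})^{-1/2}f_V(v)\,dv.$$

Insert (4.13). The double integral converges absolutely. With $\mu=i\tau$ and $v=x/y$, the integral over $v$ becomes

$$x^{-\mu}\int_x^1(y-x)^{\mu-1/2}\,y^{-1/2}(1-\sqrt y)^{-1/2}dy=\sqrt2\,\mathrm B(\tfrac12,\mu+\tfrac12)\,K_\mu(1-x).$$

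The equality follows by integrating the series in (2.5) term by term. Moreover,

$$\mathrm B(\tfrac12,\mu+\tfrac12)\,\Xi(\mu)=\frac{\sin\pi\mu}{\mu}D(\mu).$$

Hence $P(U>x)$ equals the right side of (4.9) evaluated at $1-x$. This expression is continuous in $x$, and $U\stackrel d=1-U$. Therefore (4.9) holds.

*Step 4: the end point.* Write (4.9) as

$$L(x)=\frac{\sqrt2}{2\pi i}\int_{\operatorname{Re}\mu=0}\frac{\sin\pi\mu}\mu D(\mu)K_\mu(x)\,d\mu.$$

By Lemma 4.2, the line can be moved to $\operatorname{Re}\mu=1$, where the integral is $O(x)$. The only pole crossed is $\mu=\frac34$. From $M(-\mu)=2-R(\frac12-\mu)M(\frac12-\mu)$, the residue of $D$ there is

$$-\frac{\sqrt\pi\,M(-\frac14)}{4\,\Gamma(\frac34)^2}.$$

This gives the expansion (4.11). Finally, $0<R(\mu)<1$ for $\mu>0$ by (2.2). Thus the series (4.2) for $M(-\frac14)$ alternates with strictly decreasing terms, and $\kappa>0$. ∎

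**Remarks:** Relation (4.14) shows that

$$\binom{4k}{2k}16^{-k}E[U^k]=2E[A^k(1-A)].$$

Together with the symmetry of $U$ and $A$ about $\frac12$, this determines all their moments. Recursions of this kind for $A$ appear in De Smedt, Godrèche and Luck (2001). For example, $E[A^2]=13/32$, $E[U^2]=12/35$ and $E[U^4]=2324/10725$.

## 5 The limit distribution at $\theta=0$

**Theorem 5.1:** We have $\zeta_0\stackrel d=\sqrt\Sigma\,N$, where $\Sigma=\sqrt{1+|2U-1|}$ takes values in $[1,\sqrt2]$. For every real $u$,

$$P(\zeta_0>u)=P(N>u)+\frac u{\sqrt{2\pi}}\int_1^{\sqrt2}v^{-3/2}e^{-u^2/(2v)}\,L\Big(1-\frac{v^2}2\Big)dv, \tag{5.1}$$

where $L$ is given by (4.9).

**Proof:** The first assertion follows from Theorem 3.2 and (3.2). By the symmetry of $U$, we have $P(\Sigma>v)=2L(1-v^2/2)$ for $1\le v\le\sqrt2$. Integrating $P(N>u/\sqrt v)$ by parts with respect to the law of $\Sigma$ gives (5.1). ∎

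**Remarks:** (i) For the model $X_t=\vartheta t+\varepsilon W_t$, $0\le t\le1$, the minimum $L_1$-norm estimator equals $\vartheta+\varepsilon\zeta_0$. Hence (5.1) gives its exact distribution for all $\vartheta$ and $\varepsilon$.

(ii) Let $Q=(2U-1)^2$. The moment recursion gives $E[Q]=13/35$, $E[Q^2]\approx0.23847$ and $E[Q^3]\approx0.17905$. Now $E[\zeta_0^2]=E[(1+\sqrt Q)^{1/2}]$, and the function $(1+\sqrt y)^{1/2}$ has a negative fourth derivative. The three-point Lobatto rule and the two-point Gauss rule for these moments therefore give a lower and an upper bound, from which

$$1.21<E[\zeta_0^2]<1.25.$$

The corresponding variances are $1$ for the maximum likelihood estimator and $6/5$ for the minimum $L_2$-norm estimator.

## 6 Tails of the limit distribution

We now let $\theta$ be arbitrary. Write $\int_0^te^{-\theta r}dW_r=B_{s(t)}$, where $B$ is a Wiener process and $s(t)=\int_0^te^{-2\theta r}dr$. Let $\ell=s(1)$, and let $f$ now denote the inverse function of $s$. It is smooth on $[0,\ell]$, with $f(0)=0$ and $f'>0$, and $f''$ has the sign of $\theta$.

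Let $\nu$ be the image under $s$ of the probability measure proportional to $te^{\theta t}dt$ on $[0,1]$. Its density $\rho$ is continuous and satisfies $cs\le\rho(s)\le Cs$. Here and below, $c$ and $C$ are positive constants which may depend on $\theta$ and change from line to line. By (3.1),

$$\zeta_\theta>u\iff\nu\{s:B_s>uf(s)\}>\tfrac12. \tag{6.1}$$

Let $s_*$ be the median of $\nu$, let $t_*=f(s_*)$, and let

$$I_\theta=\inf\Big\{\int_0^\ell h'(s)^2ds:\ h(0)=0,\ \nu\{h\ge f\}\ge\tfrac12\Big\}\in(0,\infty),$$

where the infimum is over absolutely continuous functions.

**Theorem 6.1:** The following hold as $u\to\infty$.

(i) If $\theta>0$, then $P(\zeta_\theta>u)\sim\gamma_\theta\,P(N>ut_*/\sqrt{s_*})$, where $\gamma_\theta\in(0,1)$ is given by (6.3) below.

(ii) If $\theta=0$, then

$$P(\zeta_0>u)\sim\frac{2^{5/8}M(-\frac14)}{\Gamma(\frac34)}\,u^{-5/2}\exp\Big(-\frac{u^2}{2\sqrt2}\Big).$$

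(iii) If $\theta<0$, then $-\frac12I_\theta u^2-o(u^2)\le\log P(\zeta_\theta>u)\le-\frac12I_\theta u^2-cu^{2/3}$.

In particular, $\zeta_\theta$ is not normally distributed for any $\theta$.

**Proof:** The variable $\zeta_\theta$ is symmetric, and no centered normal law has any of these three tails. So the last assertion follows from (i)–(iii).

*Proof of (i).* Put $\lambda=t_*/s_*$, $\beta=f'(s_*)$ and $\alpha=\beta-\lambda$. By strict convexity, $0<\alpha<\beta$. By (6.1), $\zeta_\theta>u$ if and only if $O_+>O_-$, where

$$O_+=\nu\{s>s_*:B_s>uf(s)\},\qquad O_-=\nu\{s<s_*:B_s\le uf(s)\}.$$

Let $p_u(x)$ be the probability of this event given $B_{s_*}=ut_*+x/u$. By Mills' ratio,

$$\frac{P(\zeta_\theta>u)}{P(N>ut_*/\sqrt{s_*})}\sim\lambda\int_{-\infty}^\infty e^{-\lambda x-x^2/(2u^2s_*)}p_u(x)\,dx. \tag{6.2}$$

Fix $x\ne0$ and work under this conditioning. The two processes $r\mapsto u(B-uf)(s_*\pm r/u^2)$ are independent. They converge in law, locally uniformly, to $x+W_r-\beta r$ and $x+W'_r+\alpha r$ respectively, where $W'$ is an independent Wiener process.

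We check that times with $r>r_0$ contribute little to $u^2O_\pm$ when $r_0$ is large. By convexity, their expected contribution to $u^2O_+$ is at most $C\int_{r_0}^\infty P(x+W_r>\beta r)dr$. To the left of $s_*$, we have $\lambda s-f(s)\ge cs(s_*-s)$, and the conditional variance of $B_s$ is $s(s_*-s)/s_*$. For large $r_0$, the expected contribution to $u^2O_-$ is therefore at most

$$Cu^2\int_0^{s_*-r_0/u^2}s\,e^{-cu^2s(s_*-s)}ds\le Cu^{-2}+Ce^{-cr_0}.$$

Let $T_a(x)$ be the total time during which $x+W_r-ar$ is positive, and let $T'_a(x)$ be an independent copy of this family. We have shown that $u^2(O_+,O_-)/\rho(s_*)$ converges in law to $(T_\beta(x),T'_\alpha(-x))$.

For $x>0$, the variable $T_a(x)$ is the sum of a first passage time and an independent copy of $T_a(0)$, so it has a density. Ties in the limit thus have probability zero, and $p_u(x)\to P(T_\beta(x)>T'_\alpha(-x))$. For $x<0$, convexity gives $p_u(x)\le e^{2\beta x}$, and $2\beta>\lambda$. By dominated convergence, (6.2) tends to

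$$\gamma_\theta=\lambda\int_{-\infty}^\infty e^{-\lambda x}P\big(T_\beta(x)>T'_\alpha(-x)\big)\,dx>0. \tag{6.3}$$

For $x>0$, the variable $T_a(-x)$ is zero with probability $1-e^{-2ax}$, and otherwise it is distributed as $T_a(0)$. Since $2\alpha+\lambda=2\beta-\lambda=\alpha+\beta$, we get

$$1-\gamma_\theta=\lambda\int_0^\infty e^{-(\alpha+\beta)x}\big[P(T_\beta(x)<T'_\alpha(0))-P(T_\alpha(x)<T'_\beta(0))\big]dx.$$

Almost surely $T_\beta(x)<T_\alpha(x)$ and $T'_\beta(0)\le T'_\alpha(0)$. Also, the law of $T'_\alpha(0)$ charges every interval in $(0,\infty)$. Hence the bracket is positive and $\gamma_\theta<1$.

*Proof of (ii).* By (3.2), $G=[2(1-\min(U,1-U))]^{-1/2}$. Put $Y=G-2^{-1/2}\ge0$. By (4.11), $P(Y\le y)\sim2\kappa(2^{3/2}y)^{3/4}$ as $y\to0$. Mills' ratio and the Abelian theorem for Laplace transforms give

$$P(N>u\sqrt G)\sim\frac{e^{-u^2/(2\sqrt2)}}{u\sqrt{2\pi}}E\big[G^{-1/2}e^{-u^2Y/2}\big]\sim\frac{e^{-u^2/(2\sqrt2)}}{u\sqrt{2\pi}}\,2^{25/8}\kappa\,\Gamma(\tfrac74)\,u^{-3/2}.$$

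Inserting the value of $\kappa$ proves (ii).

*Proof of (iii).* By Lemma 3.1, $\zeta_\theta$ is a continuous and positively homogeneous functional of $B$. Its value is at least 1 at every function $h$ which is admissible in the definition of $I_\theta$. Hence the open set on which it exceeds 1 contains $(1+\epsilon)h$ for every $\epsilon>0$. Schilder's theorem gives the lower bound.

For the upper bound, fix a small $\delta>0$. Divide $[0,\ell]$ into $\lceil\ell u^4\rceil$ equal closed cells. Take the union of the cells which meet the set $\{B\ge uf\}$, and fill in all gaps between them of length less than $\delta$. The resulting set contains 0 and has at most $1+\ell/\delta$ components. The number of its possible values is therefore bounded by a power of $u$. Fix one such value $J$ with $\nu(J)>\frac12$. Let $E_J$ be the event that this value occurs and that $\zeta_\theta>u$.

Let $h$ be the continuous function which equals $f$ on $J$, is linear on the remaining gaps, and is constant to the right of $J$. It is concave and nondecreasing. Put $\tilde B=B-uh$. Let $\mathcal H$ be the Hölder seminorm of $\tilde B$ of order $\frac14$, and let $z$ be the Lebesgue measure of the set $Z=\{s\in J:\tilde B_s<0\}$.

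On $E_J$, we have $\nu(J)-\frac12\ge\nu(Z)\ge cz^2$ by (6.1). Choose $s'$ with $\nu(J\cap[0,s'])=\frac12$. The function $h(\min(\cdot,s'))$ is admissible, and $f'$ is bounded below. Hence

$$\int_0^\ell h'^2ds\ge I_\theta+c\big(\nu(J)-\tfrac12\big)\ge I_\theta+cz^2. \tag{6.4}$$

Next, $\int h'd\tilde B=\int\tilde B\,d\chi$, where $\chi$ is the positive measure on $(0,\ell]$ with $\chi((s,\ell])=h'(s)$ almost everywhere. It has total mass $f'(0)=1$. It consists of the density $|f''|$ on $J$ and of atoms at the end points of the components of $J$.

On $E_J$ and for large $u$, every point of $J$ lies within $2\delta$ of a point where $\tilde B\ge0$, and every end point lies within $u^{-4}$ of such a point. Therefore

$$u\int_0^\ell h'd\tilde B\ge cu\int_J|\tilde B_s|ds-Cu\delta^{1/4}\mathcal Hz-\mathcal H. \tag{6.5}$$

The constants in (6.4) and (6.5) do not depend on $\delta$, $J$ or $u$. Note that $Cu\delta^{1/4}\mathcal Hz-cu^2z^2\le C'\delta^{1/2}\mathcal H^2$. The Cameron-Martin formula now gives

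$$P(E_J)\le e^{-I_\theta u^2/2}\,\tilde E\exp\Big(-cu\int_J|\tilde B_s|ds+\mathcal H+C'\delta^{1/2}\mathcal H^2\Big), \tag{6.6}$$

where $\tilde B$ is a Wiener process under $\tilde E$. By Fernique's theorem, we can fix $\delta$ so that $\tilde E\exp(2\mathcal H+2C'\delta^{1/2}\mathcal H^2)<\infty$.

The set $J$ contains an interval of length at least $c\delta$. Cut this interval into pieces of length $u^{-2/3}$. We have $\sup_xE\exp(-2c\int_0^1|x+W_s|ds)<1$. Hence scaling and the Markov property give

$$\tilde E\exp\Big(-2cu\int_J|\tilde B_s|ds\Big)\le Ce^{-c'u^{2/3}},$$

with $c'>0$ independent of $J$ and $u$. Applying the Cauchy-Schwarz inequality in (6.6) and summing over the polynomially many sets $J$ completes the proof. ∎

**Remarks:** Let $\zeta^{q,H}_\theta$ be defined by (1.1) with $W$ replaced by the Hermite process $Z^{q,H}$ of order $q$ and index $H\in(\frac12,1)$. Up to the factor $1/x_0$, this is the limit variable in Prakasa Rao (2025). For fixed $q$, the process $Z^{q,H}$ converges in law in $C[0,1]$ to $W$ as $H\downarrow\frac12$ (cf. Araya and Tudor (2019)). Moreover,

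$$\int_0^te^{-\theta s}dZ_s=e^{-\theta t}Z_t+\theta\int_0^te^{-\theta s}Z_s\,ds$$

is jointly continuous in $\theta$ and the path $Z$. By Lemma 3.1, $P(\zeta^{q,H}_\theta>u)$ therefore converges to the right side of (5.1), uniformly in $u$, as $H\downarrow\frac12$ and $\theta\to0$. In the same way, Theorem 6.1 shows that, for each $q$ and $\theta$, the variable $\zeta^{q,H}_\theta$ is not normal when $H$ is close enough to $\frac12$. This includes the case of fractional Brownian motion. A closed form for $\theta\ne0$, where the boundary $uf$ is curved, or for fixed $H>\frac12$, remains open.
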